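# Approximating the optimal distributionally-robust commitment in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who commits to a mixed strategy rarely knows the follower's payoffs, or even their distribution. The distributionally robust strong Stackelberg equilibrium (DRSSE) of Ananthanarayanan and Kroer protects her against every distribution in an ambiguity set. We study how much of its value can be secured in polynomial time.

Our main result is an exact threshold. Consider a Wasserstein ball of order $t$ around a fixed number of follower types, with an entrywise $\ell_p$ ground metric where $p\le t$ or $p=\infty$. A fraction $1/t$ of the optimum is achievable, up to an arbitrarily small error in value and radius, and every larger fraction is NP-hard. Order one admits a fully polynomial approximation scheme, which extends to security games.

We then give a randomized polynomial-time additive approximation scheme for every order and every radius. We give another for mean-covariance ambiguity with separable covariance, when the follower's actions are uncorrelated and have comparable variances. Without either of these last two conditions, it is NP-hard to tell an optimum near $1$ from an optimum near $0$.

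## 1 Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower best responds. When the payoffs are known, one linear program per follower action yields the optimal commitment [4]. This tractability underlies the use of the model in security, where the payoffs of the attacker must in fact be estimated.

There are two classical ways to account for estimation error. A Bayesian model places a known distribution on $k$ follower types. It is solvable in polynomial time for fixed $k$ and NP-hard in general [4].

A robust model takes the worst case over a set of payoffs or responses. Interval uncertainty can be handled efficiently in simple security games [10], but uncertainty about a general payoff matrix leads to NP-hardness [11]. For a follower who may choose any nearly optimal action, Gan, Han, Wu and Xu [6] rule out a fully polynomial approximation scheme (FPTAS). They also give a quasi-polynomial scheme, based on the sparse strategies of [13].

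Ananthanarayanan and Kroer [1] interpolate between the two models by taking the worst case over a set of *distributions* of follower payoffs. They prove that an optimal commitment exists. For Wasserstein balls they solve a growing sequence of mixed-integer programs, with no bound on the running time. They leave moment-based ambiguity and scalable algorithms for security games open. Sinha [16] proves hardness of approximation in a different model, where the follower himself optimizes a risk measure.

This leaves a basic question: does the polynomial-time solvability of optimal commitment survive distributional robustness?

### 1.1 Our contributions

**An exact threshold.** For a Wasserstein ball of order $t$ with a fixed number of nominal types, and $p\le t$ or $p=\infty$, the best polynomial-time approximation factor is $1/t$ unless P = NP (Theorems 1 and 4). For order two and the Frobenius metric, the choices made in the experiments of [1], the threshold is $1/2$. For order one we obtain an FPTAS, including for security games with exponentially many schedules (Corollary 1).

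**An additive scheme at every radius.** For all fixed $k,p,t,\varepsilon$, an additively $\varepsilon$-optimal commitment can be found in randomized polynomial time. The exponent does not depend on the radius (Theorem 2). This is consistent with the threshold, because the hard instances have small values.

**Moment ambiguity.** We give a similar scheme, based on semidefinite programs, for the mean-covariance sets of Delage and Ye [5] (Theorem 3). It applies to separable covariances that are arbitrary across leader actions, and diagonal with comparable entries across follower actions. Both conditions on the follower side are necessary (Theorem 5).

Our algorithms allow perturbed payoffs to leave the box $[0,1]^{n\times m}$ used in [1], although Theorem 2 also covers the box when $p=\infty$. Some such assumption is unavoidable. With the Frobenius metric and a binding box, no nontrivial approximation is possible unless P = NP (Theorem 5).

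Two ingredients have precedents. Bounding the leader's loss by a multiple of the follower's regret is the idea behind the MATCH algorithm [14], and followers with bounded expected regret appear in [12]. Lemma 3 uses multiplicative weights [2] to learn a hidden distribution from queries on which the current estimate errs, as in [9].

## 2 Distributionally Robust Stackelberg Games

The leader has $n\ge2$ actions and a payoff matrix $u_l\in[0,1]^{n\times m}$. The follower has a set $A_f$ of $m$ actions. Their sets of mixed strategies are $\Delta^l$ and $\Delta^f$, and we write $\ell_a(x)=u_l(x,a)$.

A follower utility is a matrix $U\in E^f$, where $E^f=\mathbb R^{n\times m}$ unless we say otherwise. Let $BR(x,U)$ be the set of actions $a$ maximizing $(U^\top x)_a$. For an ambiguity set $\mathcal D_f$, define
$$h(x,U)=\max_{a\in BR(x,U)}\ell_a(x),\qquad g(x)=\inf_{\mu\in\mathcal D_f}\mathbb E_{U\sim\mu}\,h(x,U),\qquad \mathrm{OPT}=\max_{x\in\Delta^l}g(x).$$
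Throughout, $x^*$ is a maximizer. One exists by [1, Theorem 1], whose proof does not use compactness of $E^f$.

Ties will play no role. Let $J_a$ be the matrix with ones in column $a$ and zeros elsewhere. If $a\in BR(x,U)$, then moving $U$ slightly towards $J_a$ makes $a$ the unique best response.

We use a small accuracy parameter $\delta$ with $1/\delta$ an integer, and the grid $Z=\{\delta,2\delta,\dots,1\}$. Convex programs over explicit bounded sets are solved by the ellipsoid method [8]. We suppress its exponentially small errors, and those from approximating irrational constants.

Our algorithms guess a bound $N$ on a norm $\|x^*\|$ from a geometric grid of ratio $1+\delta/3$. Call $N$ *correct* if $(1+\delta/3)\|x^*\|\le N\le(1+\delta)\|x^*\|$. Polynomially many grid points suffice to include a correct one.

**Lemma 1.** *Let $1\le p<\infty$ and $1/p+1/q=1$. For every $y\in\Delta^f$, $v\in\mathbb R^m$ and integer $s\ge1$, there is $y'\in\Delta^f$ with entries in $\frac1s\mathbb Z$ such that $y'\cdot v\ge y\cdot v$ and $\|y'-y\|_q\le2s^{-1/p}$.*

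*Proof.* Sort the actions by decreasing $v$ and round every partial sum of $y$ up to a multiple of $1/s$. This moves mass towards larger values of $v$. We have $\|y'-y\|_\infty\le1/s$ and $\|y'-y\|_1\le2$, and interpolation gives the bound. ∎

There are at most $m^s$ such rounded mixtures.

## 3 Algorithms for Wasserstein Ambiguity Sets

Fix a rational order $t\ge1$ and a rational or infinite $p\ge1$, with conjugate exponent $q$. The ground metric is the entrywise $\ell_p$ distance. The nominal distribution $\nu$ gives mass $\nu_j$ to $U_j$ for $j\in[k]$, and $\mathcal D_f=\{\mu:W_t(\mu,\nu)\le\theta\}$ with $\theta>0$. We write $g_\theta$ and $\mathrm{OPT}_\theta$ to show the radius.

Let $r_{ja}(x)$ be the distance from $U_j$ to $\{U\in E^f:a\in BR(x,U)\}$. Strong duality [7, Theorem 1] states that $g_\theta(x)$ is the supremum over $\lambda\ge0$ of
$$-\lambda\theta^t+\sum_j\nu_j\inf_{U\in E^f}\big[h(x,U)+\lambda\|U-U_j\|_p^t\big].$$
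By the remark on ties, this becomes
$$g_\theta(x)=\max_{\lambda\ge0,\;w}\Big\{\sum_j\nu_jw_j-\lambda\theta^t\;:\;\ell_a(x)+\lambda r_{ja}(x)^t\ge w_j\ \text{ for all }j,a\Big\}.\tag{1}$$
For each $j$, some $r_{ja}(x)$ is zero. Hence there is an optimal solution with $w_j\in[0,1]$ and $\lambda\theta^t\le1$.

### 3.1 Linear bounds on the distance

For a mixture $y\in\Delta^f$ and $N>0$, define the linear function
$$\rho_{ja}(x;y,N)=\frac{(y-e_a)\cdot U_j^\top x}{N\,\|(y,1)\|_q}.$$
If $a\in BR(x,U)$, the numerator is at most $(y-e_a)\cdot(U_j-U)^\top x$. Since $\|y-e_a\|_q\le\|(y,1)\|_q$, Hölder's inequality gives
$$\rho_{ja}(x;y,N)\le r_{ja}(x)\qquad\text{whenever }\|x\|_q\le N.\tag{2}$$

An *assignment* chooses a mixture $y^a$ for each action $a$. The next lemma shows that polynomially many assignments suffice. Put $\bar p=p$ if $p<\infty$, and $\bar p=1$ if $p=\infty$.

**Lemma 2.** *There is an explicit family $\mathcal Y$ of $m^{O_{p,\delta}(1)}$ assignments with the following property. For every $x$, $j$, $R>0$ and $N\in[\|x\|_q,(1+\delta)\|x\|_q]$, some member of $\mathcal Y$ satisfies*
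$$\frac{\rho_{ja}(x;y^a,N)}R\ \ge\ \min\Big\{1,\frac{r_{ja}(x)}R\Big\}^{\bar p}-3\delta\qquad\text{for all }a.$$
*If $p\in\{1,\infty\}$, then $|\mathcal Y|=m$.*

*Proof.* Let $v=U_j^\top x/\|x\|_q$, and drop $j$ and $x$ from the notation. A rank-one perturbation of $U_j$ of norm $\|u\|_p$ changes $v$ to $v+u$. Thus $r_a\le\|u\|_p$ whenever $a$ maximizes $v+u$. We first take $N=\|x\|_q$.

If $p\in\{1,\infty\}$, let $b$ maximize $v$ and assign $e_b$ to every action. For $p=1$, raising $v_a$ by $\rho_a=v_b-v_a$ makes $a$ optimal. For $p=\infty$, raise $v_a$ and lower all other coordinates by $\rho_a=(v_b-v_a)/2$. In both cases $\rho_a=r_a$.

Now let $1<p<\infty$. For a level $\omega<\max_cv_c$, put
$$d_c=(v_c-\omega)_+,\qquad G=\Big(\sum_cd_c^{p-1}\Big)^{1/(p-1)},\qquad H=\sum_cd_c^p.$$
By continuity we can choose $\omega$ so that $G^p+H=R^p$. Let $y_c=(d_c/G)^{p-1}$. Then $y\in\Delta^f$, $\|(y,1)\|_q=(R/G)^{p-1}$ and $y\cdot v=\omega+H/G^{p-1}$. With this mixture,
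$$\frac{\rho_a}R=\frac{H+(\omega-v_a)G^{p-1}}{R^p},\qquad\text{while}\qquad r_a^p\le H+(\omega-v_a)_+^p.\tag{3}$$
The inequality follows by moving $v_a$, and every coordinate above $\omega$, to $\omega$. Consequently:

- If $\omega-v_a\ge G$, then $\rho_a/R\ge1$.
- If $0\le\omega-v_a\le G$, then $\rho_a/R\ge(r_a/R)^p$.
- If $-\delta G\le\omega-v_a\le0$, then $\rho_a/R\ge(r_a/R)^p-\delta$.

Every remaining action has $y_a>\delta^{p-1}$, so there are at most $\delta^{1-p}$ of them. We give each its own mixture with $\rho_a\ge r_a$. If $r_a=0$, use $e_a$. Otherwise repeat the construction with $r_a$ in place of $R$. The inequality in (3) then forces $\omega-v_a\ge G$, so $\rho_a\ge r_a$.

Round these mixtures by Lemma 1 with $s=\lceil(2/\delta)^p\rceil$. No numerator decreases, and $\|(y,1)\|_q\ge1$ changes by at most $\delta$. A lower bound on $\rho_a/R$ that lies in $[-1,1]$ therefore loses at most $\delta$. The family $\mathcal Y$ lists all choices of one default rounded mixture and at most $\delta^{1-p}$ rounded exceptions.

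Finally, for any $p$, increasing $N$ by a factor of at most $1+\delta$ loses at most another $\delta$. ∎

### 3.2 The factor $1/t$

At $x^*$, the constraints in (1) and the nonnegativity of payoffs place every point $(r_{ja},\ell_a)$ above the curve $(w_j-\lambda r^t)_+$. The algorithm replaces this curve by its chord.

**Theorem 1.** *Fix $k,p,t$ and let $\tau=\max\{t,\bar p\}$. Given $\varepsilon,\zeta\in(0,1)$, a deterministic algorithm finds $x$ with*
$$g_{(1-\varepsilon)\theta}(x)\ \ge\ \frac{1-\varepsilon}\tau\,\mathrm{OPT}_\theta-\zeta.$$
*For fixed $\varepsilon$, its running time is polynomial in the input size and $\log(1/\zeta)$. If $p\in\{1,\infty\}$, it is also polynomial in $1/\varepsilon$.*

*Proof.* Take $\delta=1/\lceil4/\varepsilon\rceil$. Enumerate $N$ and, for each $j$, an assignment $(y_j^a)_a\in\mathcal Y$ and a slope $\beta_j$. Each slope is either zero or a power of $1+\delta$ in $[\zeta/(8\tau\theta),1/\theta]$. For each choice, maximize the concave function
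$$F(x)=\sum_j\nu_j\min_a\big[\ell_a(x)+\beta_j\,\rho_{ja}(x;y_j^a,N)\big]-(1-\varepsilon)\theta\|\beta\|$$
over $\{x\in\Delta^l:\|x\|_q\le N\}$, to accuracy $\zeta/2$. Here $\|\beta\|$ is the norm of $L^{t/(t-1)}(\nu)$. Return the strategy with the largest value found.

*Every value is a valid guarantee.* By (2), $h(x,U)+\beta_j\|U-U_j\|_p$ is at least the $j$-th minimum in $F(x)$. Integrating against a coupling of $\mu$ and $\nu$ and applying Hölder's inequality gives $F(x)\le g_{(1-\varepsilon)\theta}(x)$.

*Some value is large.* Take an optimal solution of (1) at $x^*$. Raise $\lambda\theta^t$ to $\zeta/4$ if it is smaller, and replace every $w_j<\zeta/4$ by zero. The solution stays feasible, and $W=\sum_j\nu_jw_j$ satisfies
$$W-\lambda\theta^t\ge\mathrm{OPT}_\theta-\zeta/2.$$

If $w_j=0$, choose $\beta_j=0$. Otherwise let $R_j=(w_j/\lambda)^{1/t}$, and take the assignment that Lemma 2 provides for $x^*$, $R_j$ and a correct $N$. Put $\beta_j^*=(t/\tau)\,w_j/R_j$. Since
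$$\frac{w_j}{R_j}=\frac{w_j^{1-1/t}(\lambda\theta^t)^{1/t}}\theta\in\Big[\frac\zeta{4\theta},\frac1\theta\Big],$$
the grid contains a slope $\beta_j\in[(1-\delta)\beta_j^*,\beta_j^*]$.

Fix $a$ and let $s=\min\{1,r_{ja}(x^*)/R_j\}$. We have $1-s^t\ge(t/\tau)(1-s^{\bar p})$. This is immediate if $t\ge\bar p$, and otherwise follows from concavity of $u\mapsto u^{t/\bar p}$. Using (1), $\ell_a\ge0$ and Lemma 2,
$$\ell_a(x^*)\ge w_j(1-s^t)\ge\beta_jR_j(1-s^{\bar p})\ge\beta_j\big((1-3\delta)R_j-\rho_{ja}(x^*;y_j^a,N)\big).$$
The $j$-th minimum in $F(x^*)$ is therefore at least $(1-4\delta)(t/\tau)w_j$. Also $\|\beta\|\le(t/\tau)\lambda^{1/t}W^{1-1/t}$. Hence
$$F(x^*)\ge(1-\varepsilon)\frac t\tau\Big[W-(\lambda\theta^t)^{1/t}W^{1-1/t}\Big]\ge\frac{1-\varepsilon}\tau\,(W-\lambda\theta^t),$$
where the last step is the weighted AM–GM inequality. ∎

In a *security game*, the follower's actions are targets, and the leader covers a set of targets from a possibly exponential family $\mathcal S$. Payoffs, both nominal and perturbed, depend only on the attacked target and on whether it is covered.

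**Corollary 1.** *With $\zeta=\varepsilon$, the strategy of Theorem 1 satisfies $g_\theta(x)\ge\mathrm{OPT}_\theta/\tau-(t+2)\varepsilon$. In particular, there is an additive FPTAS for $t=1$ and $p\in\{1,\infty\}$. For $p=\infty$, these guarantees and Theorem 1 also hold in every security game in which linear functions can be optimized over $\mathcal S$ in polynomial time.*

*Proof.* If $\mu$ lies in the ball of radius $\theta$, then $(1-\varepsilon)^t\mu+(1-(1-\varepsilon)^t)\nu$ lies in the ball of radius $(1-\varepsilon)\theta$. Thus $g_\theta\ge g_{(1-\varepsilon)\theta}-t\varepsilon$.

For $p=\infty$, the perturbations in Lemma 2 add a constant to each column, so they preserve the structure of a security game. We may take $N=1$, and $F$ is then a concave piecewise-linear function of the coverage probabilities. By the equivalence of optimization and separation [8], we can maximize it over the convex hull of $\mathcal S$ and decompose the maximizer into pure strategies in polynomial time. ∎

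### 3.3 Additive approximation at every radius

Problem (1) would be easy if we knew the leader's payoff vector $\ell(x^*)$. Enumerating sparse approximations of $x^*$ finds this vector in quasi-polynomial time. We learn it instead. When an estimate fails, a random constraint from the dual solution exposes an error with constant probability, and only $O(\log n)$ errors need correcting.

Let $\mathcal K$ be a compact convex set whose points $\omega$ contain a leader strategy as a component, and write $\ell_a(\omega)$ for its payoffs. For each $i$ in a finite index set, we are given an action $a_i$, a target $w_i\in[0,1]$, and continuous concave functions $\varphi_{iz}$ on $\mathcal K$ for $z\in Z$.

**Lemma 3.** *Suppose that some $\omega^*\in\mathcal K$ satisfies $\varphi_{iz}(\omega^*)\ge-1$ for all $i,z$, and $\varphi_{iz}(\omega^*)\ge0$ whenever $z\le w_i-\ell_{a_i}(\omega^*)$. By solving $n^{O(\delta^{-2}\log(1/\delta))}$ convex programs, we can find with probability at least $2/3$ a point $\omega\in\mathcal K$ and levels $z_i\in Z\cup\{0\}$ such that, for all $i$,*
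$$\ell_{a_i}(\omega)\ge w_i-z_i-3\delta,\qquad\text{and}\qquad\varphi_{iz_i}(\omega)\ge-\delta\ \text{ if }z_i>0.\tag{4}$$
*Any output satisfies (4), whether or not $\omega^*$ exists.*

*Proof.* Maintain an estimate $\hat x\in\Delta^l$, initially uniform. In each round, let $z_i$ be the largest element of $Z$ that is at most $w_i-\ell_{a_i}(\hat x)-\delta$, or zero if there is none. Consider two kinds of convex *violations*:
$$\ell_{a_i}(\hat x)-\ell_{a_i}(\omega)\quad\text{for all }i,\qquad\qquad-\varphi_{iz_i}(\omega)\quad\text{for }z_i>0.$$
Solve the problem of minimizing the largest violation, together with its dual. By the minimax theorem we obtain one of the following:

- a point $\omega$ at which every violation is at most $\delta$;
- a distribution over violations whose mean is at least $\delta/2$ everywhere on $\mathcal K$.

In the first case (4) holds, because $z_i>w_i-\ell_{a_i}(\hat x)-2\delta$, and we stop.

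In the second case, draw a violation from the distribution and let $i$ be its index. Put $s=-1$ if it is of the first kind and $s=1$ otherwise. With $\eta=\delta/8$, multiply $\hat x$ entrywise by $1+s\eta\,u_l(\cdot,a_i)$ and renormalize.

Call the draw *lucky* if its violation at $\omega^*$ exceeds $\delta/4$. All violations are at most $1$ at $\omega^*$, so a draw is lucky with probability at least $\delta/4$. A lucky draw satisfies
$$s\big(\ell_{a_i}(\omega^*)-\ell_{a_i}(\hat x)\big)>\delta/4.$$
For the first kind this is the definition. For the second, $\varphi_{iz_i}(\omega^*)<0$ forces $\ell_{a_i}(\omega^*)>w_i-z_i\ge\ell_{a_i}(\hat x)+\delta$.

Consider the relative entropy of the strategy in $\omega^*$ with respect to $\hat x$. It is nonnegative and initially at most $\ln n$. Since $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$, a lucky draw decreases it by at least $\eta\delta/4-\eta^2=\delta^2/64$.

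So the first $T=\lfloor64\delta^{-2}\ln n\rfloor+1$ rounds cannot all produce lucky draws. A run therefore stops within $T$ rounds with probability at least $(\delta/4)^T$. We make $2(4/\delta)^T$ independent runs of $T$ rounds each. ∎

**Theorem 2.** *Fix $k,p,t$ and $\varepsilon>0$. A randomized polynomial-time algorithm, which takes $\theta$ as part of its input, finds $x$ with $g_\theta(x)\ge\mathrm{OPT}_\theta-\varepsilon$ with probability at least $2/3$. For $p=\infty$, the same holds with $E^f=[0,1]^{n\times m}$.*

*Proof.* Enumerate $N$, $\lambda\theta^t\in Z$, targets $w_j\in Z\cup\{0\}$, and an assignment $(y^a_{jz})_a\in\mathcal Y$ for every $j$ and $z\in Z$. Put $R_z=(z/\lambda)^{1/t}$. Apply Lemma 3 with $\mathcal K=\{x\in\Delta^l:\|x\|_q\le N\}$, indices $i=(j,a)$, and
$$\varphi_{iz}(x)=\rho_{ja}(x;y^a_{jz},N)/R_z-1+3\delta.$$
Among the guesses that produce an output, use the one maximizing $\sum_j\nu_jw_j-\lambda\theta^t$.

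By (2) and (4), any output has $r_{ja}(x)\ge(1-4\delta)R_{z_i}$, where $R_0=0$. Hence $\ell_a(x)+\lambda r_{ja}(x)^t\ge w_j-(3+4t)\delta$, and (1) gives
$$g_\theta(x)\ge\sum_j\nu_jw_j-\lambda\theta^t-(3+4t)\delta.$$

Now take an optimal solution of (1) at $x^*$. Round $\lambda\theta^t$ up and each $w_j$ down, losing at most $2\delta$. Choose a correct $N$ and the assignments that Lemma 2 gives for the radii $R_z$. Then $\varphi_{iz}(x^*)\ge-1$ always. If $z\le w_j-\ell_a(x^*)$, then $r_{ja}(x^*)\ge R_z$, so $\varphi_{iz}(x^*)\ge0$. Lemma 3 applies, and $\delta\le\varepsilon/(5+4t)$ suffices.

For the box with $p=\infty$, only $\varphi_{iz}$ changes. Write $R=R_z$. If $R>1$, then $r_{ja}<R$ always, and we set $\varphi_{iz}=-1$. Otherwise guess an action $c$ maximizing $x^*\cdot(U_j^c-R)_+$, where $U_j^c$ is a column and operations are entrywise. Set
$$\varphi_{iz}(x)=\frac1{2R}\;x\cdot\big[(U_j^c-R)_+-\min\{1,U_j^a+R\}\big].$$
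The choice of $c$ gives $\varphi_{iz}(x^*)\ge-1$. If $\varphi_{iz}(x^*)<0$, raise column $a$ and lower the others by slightly less than $R$, truncating to the box. This makes $a$ optimal, so $r_{ja}(x^*)<R$, as Lemma 3 requires.

Conversely, suppose $r_{ja}(x)=R-s$ with $s>0$. Move a nearest matrix at which $a$ is optimal a fraction $s$ of the way to $J_a$. It stays within distance $R$ of $U_j$, and $a$ now wins by at least $s$. Thus $\varphi_{iz}(x)\le-s/(2R)$ for any $c\ne a$, while $\varphi_{iz}(x)\le-1/2$ for $c=a$. So $\varphi_{iz}(x)\ge-\delta$ implies $r_{ja}(x)\ge(1-2\delta)R$, and the rest of the proof is unchanged. ∎

## 4 Algorithms for Moment Ambiguity Sets

Let $\hat U$ be a nominal matrix and $\gamma\in[0,1]$. Let $\Sigma=P\otimes Q$, where $P\succ0$ describes covariance across leader actions and $Q\succ0$ across follower actions. Following [5], $\mathcal D_f$ consists of the distributions for which $D=\mathrm{vec}(U-\hat U)$ satisfies
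$$(\mathbb ED)(\mathbb ED)^\top\preceq\gamma\Sigma,\qquad\mathbb E\,DD^\top\preceq\Sigma.$$
The case $\gamma=0$ specifies the mean and bounds the covariance. In this section $Q$ is diagonal and $I\preceq Q\preceq\kappa I$.

Let $\Xi$ be the set of laws on $\mathbb R^m$ satisfying the same two conditions with $Q$ in place of $\Sigma$, and put $\|x\|_P=(x^\top Px)^{1/2}$. If $\|x\|_P\le N$, then $\xi=(U-\hat U)^\top x/N$ has its law in $\Xi$. If $\|x\|_P=N$, every law in $\Xi$ arises in this way, through $U=\hat U+Px\xi^\top/N$.

For a convex quadratic $\psi(\xi)=\xi^\top A\xi+b\cdot\xi+c$, define
$$\mathrm{cost}(\psi)=\sup_\Xi\mathbb E\psi=\langle A,Q\rangle+\sqrt{\gamma\,b^\top Qb}+c.$$

Fix an $N$ that is correct for $\|x^*\|_P$, and put $v=\hat U^\top x^*/N$. Let $h(\xi)$ be the leader's payoff at $x^*$ when the follower's payoff vector is $v+\xi$. Then
$$\inf_\Xi\mathbb E\,h(\xi)\ge\mathrm{OPT}-2\delta.\tag{5}$$
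Indeed, let $\alpha=N/\|x^*\|_P$. Replacing $\xi$ by $\alpha\xi$ with probability $\alpha^{-2}\ge1-2\delta$, and by zero otherwise, keeps its law in $\Xi$.

We first obtain a quadratic certificate for this value whose center is bounded independently of $m$.

**Lemma 4.** *There are $w_0\in[0,1]$ and $\psi_0(\xi)=(\xi-\bar\xi)^\top A(\xi-\bar\xi)$, with $A\succeq0$ and $\|\bar\xi\|_2^2\le\kappa/\delta$, such that $h\ge w_0-\psi_0$ everywhere and*
$$w_0-\mathrm{cost}(\psi_0)\ge\max\{0,\mathrm{OPT}-3\delta\}.$$

*Proof.* For a law $\mu$ and a point $c$, let $\mu_c$ be the mixture of $\mu$ and the point mass at $c$ with weights $1-\delta$ and $\delta$. Let $V(u,S)$ be the infimum of $(1-\delta)\mathbb E_\mu h$ over pairs $(\mu,c)$ such that $\mu_c$ has mean in $u+\{e:ee^\top\preceq\gamma Q\}$ and second moment at most $Q+S$. By (5), $V_0=V(0,0)\ge\max\{0,\mathrm{OPT}-3\delta\}$.

The function $V$ is convex, because merging two point masses at their barycenter preserves the mean and decreases the second moment. It is finite near the origin and nonincreasing in $S$. It therefore has a subgradient $(-b,-A)$ there, with $A\succeq0$. For $\chi(\xi)=\xi^\top A\xi+b\cdot\xi$, the subgradient inequality gives
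$$(1-\delta)\,\mathbb E_\mu[h+\chi]+\delta\chi(c)-\mathrm{cost}(\chi)\ge V_0\tag{6}$$
for every $c$ and every $\mu$ with finite second moments.

Along a minimizing sequence for $V_0$ we have $\mu_c\in\Xi$. The left side of (6) is then at most $(1-\delta)\mathbb E_\mu h$, which tends to $V_0$. As $c$ is unconstrained in (6), it follows that $\chi(c)\to\inf\chi$. Moreover $\delta cc^\top\preceq Q$ along the sequence. A limit point $\bar\xi$ thus minimizes $\chi$ and satisfies $\|\bar\xi\|_2^2\le\kappa/\delta$.

Take $\psi_0=\chi-\chi(\bar\xi)$ and $w_0=\inf(h+\psi_0)\in[0,1]$. Then (6) gives $(1-\delta)w_0-\mathrm{cost}(\psi_0)\ge V_0$. ∎

A *cut* for action $a$ is a pair $(y,o)\in\Delta^f\times\mathbb R$. It defines an affine function of the noise and a *slack*,
$$F_a(\xi)=(e_a-y)\cdot\xi-o,\qquad\sigma_a(x)=(y-e_a)\cdot\hat U^\top x/N-o.$$
Whenever $a$ is a best response to $x$ under noise $\xi$, we have $F_a(\xi)\ge\sigma_a(x)$.

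**Lemma 5.** *There is an explicit family of $m^{O_{\kappa,\delta}(1)}$ ways to assign a cut to each action, one of which has the following property. All slacks satisfy $\sigma_a(x^*)\ge\sqrt\delta$, and there are $w\in Z\cup\{0\}$ and a nonnegative quadratic $\psi$ with*
$$\psi\ge\frac{(w-\ell_a(x^*))_+}{\sigma_a(x^*)^2}\,F_a^2\quad\text{for all }a,\qquad w-\mathrm{cost}(\psi)\ge\mathrm{OPT}-16\delta.$$

*Proof.* Take the certificate of Lemma 4 and put $z_a=w_0-\ell_a(x^*)$. By the remark on ties, $\psi_0\ge z_a$ wherever $a$ is a best response. Also $\operatorname{tr}A\le\mathrm{cost}(\psi_0)\le1$.

Let $w$ be $(w_0-\delta)_+$ rounded down to a multiple of $\delta$, and call $a$ *harmful* if $z_a\ge\delta$. Other actions have $(w-\ell_a(x^*))_+=0$. It is therefore enough for $\psi$ to dominate $z_aF_a^2/\sigma_a(x^*)^2$ for harmful $a$.

Let $b$ maximize $v$, and put $d_a=v_b-v_a$, $C=\sqrt{\kappa/\delta}$ and $T=2C/\delta$. Action $a$ is a best response at $\bar\xi+(d_a+2C)e_a$, so
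$$A_{aa}(d_a+2C)^2\ge z_a.\tag{7}$$
Call $a$ *far* if $d_a\ge T$, and let $H$ be the set of harmful actions that are not far. By (7), $|H|\le(T+2C)^2/\delta$.

Write $\xi^\circ$ for $\xi$ with its far coordinates set to zero. Averaging $\psi_0$ over sign changes of the far coordinates gives
$$\psi_1(\xi)=\psi_0(\xi^\circ)+\sum_{a\text{ far}}A_{aa}\xi_a^2.$$
Since $Q$ is diagonal, these sign changes preserve $\Xi$. Hence $\mathrm{cost}(\psi_1)\le\mathrm{cost}(\psi_0)$. Below we use the inequality $(u+u')^2\le(1+\delta)u^2+(2/\delta)u'^2$.

*Actions outside $H$.* Assign the cut $(e_b,-1)$, whose slack is $d_a+1$. If such an action is harmful, it is far, and (7) yields
$$\frac{z_aF_a^2}{\sigma_a(x^*)^2}\le(1+\delta)^3A_{aa}\xi_a^2+\frac{2(1-\xi_b)^2}{\delta T^2}.$$

*Actions in $H$.* The open convex set $\{\psi_0<z_a\}$ misses the region where $a$ is a best response, which is a polyhedral cone translated by $-v$. Separation gives a mixture $y$ with $y_a=0$ such that $f=e_a-y$ satisfies $f\cdot(v+\xi)<0$ on the open set. Let $r=-f\cdot(v+\bar\xi)>0$. By symmetry about $\bar\xi$ and homogeneity,
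$$z_a\big(f\cdot(\xi-\bar\xi)\big)^2/r^2\le\psi_0(\xi)\quad\text{for all }\xi.$$
Taking $\xi=\bar\xi+e_a$ shows that $r^2\ge z_a\ge\delta$.

Let $\alpha$ be the weight of $y$ on far actions, and move this weight to $b$. With offset $o=f\cdot\bar\xi$, the resulting cut has slack $r'\ge r+\alpha T$ and affine function $F'(\xi)=f\cdot(\xi^\circ-\bar\xi)-\alpha\xi_b$. Therefore
$$\frac{|F'|}{r'}\le\max\Big\{\frac{|f\cdot(\xi^\circ-\bar\xi)|}r,\frac{|\xi_b|}T\Big\},\qquad\text{so}\qquad\frac{z_aF'^2}{r'^2}\le\psi_1+\frac{\xi_b^2}{T^2}.$$

Now round the mixture by Lemma 1, with $p=2$ and $s=\lceil20\kappa(T+2C)^2/\delta^3\rceil$. Round the offset, which lies in $[-2C,2C]$, down to a multiple of $1/s$. This is the cut assigned to $a$. Its slack is at least $r'$, and $D_a=F_a-F'$ satisfies $\mathrm{cost}(D_a^2)\le10\kappa/s$.

*The certificate.* All required inequalities hold for
$$\psi=(1+\delta)^3\psi_1+\frac{2\big(\xi_b^2+(1-\xi_b)^2\big)}{\delta T^2}+\frac2\delta\sum_{a\in H}D_a^2.$$
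Its cost is at most $\mathrm{cost}(\psi_0)+7\delta+3\delta^2+\delta$. Together with $w\ge w_0-2\delta$ and Lemma 4, this gives the stated value. The assignment of cuts is determined by $b$, the set $H$ and the rounded cuts on $H$. ∎

**Theorem 3.** *Fix $\kappa$ and $\varepsilon>0$. For any $P\succ0$, any $\gamma\in[0,1]$ and any diagonal $Q$ with $I\preceq Q\preceq\kappa I$, a randomized polynomial-time algorithm finds $x$ with $g(x)\ge\mathrm{OPT}-\varepsilon$ with probability at least $2/3$.*

*Proof.* Enumerate $N$, $w$, the cuts of Lemma 5, and a budget $\beta\le2$ that is a multiple of $\delta$. Let $\mathcal K$ consist of the triples $(x,\psi,\lambda)$, with $x\in\Delta^l$, $\psi$ a quadratic and $\lambda\in[0,1/\delta]^m$, such that
$$\|x\|_P\le N,\qquad\mathrm{cost}(\psi)\le\beta,\qquad\sigma_a(x)\ge0\ \text{ and }\ \psi\ge\lambda_aF_a^2\ \text{ for all }a.$$
The last conditions are linear matrix inequalities, and $\mathcal K$ is compact and convex. Apply Lemma 3 with one index per action, common target $w$, and
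$$\varphi_{az}=\big(\lambda_a\sigma_a(x)^2/z\big)^{1/3}-1.$$
These functions are at least $-1$, and they are concave because geometric means are. Among the guesses that produce an output, use the one maximizing $w-\beta$.

Consider any output, with levels $z_a$. If $a$ is a best response under noise $\xi$, then (4) gives
$$\psi(\xi)\ge\lambda_a\sigma_a(x)^2\ge(1-\delta)^3z_a\ge w-\ell_a(x)-6\delta.$$
Taking expectations, $g(x)\ge w-\beta-6\delta$.

For the guess supplied by Lemma 5, take $\beta$ between $\mathrm{cost}(\psi)+\delta$ and $\mathrm{cost}(\psi)+2\delta$. The hypothesis of Lemma 3 holds at $x^*$ with $\lambda_a=(w-\ell_a(x^*))_+/\sigma_a(x^*)^2$. This guess has $w-\beta\ge\mathrm{OPT}-18\delta$, so $\delta\le\varepsilon/24$ suffices. ∎

## 5 Hardness of Approximation

A Label Cover instance is a bipartite graph with $B$ edges and a map $\pi_e:[K]\to[K]$ on each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label. For every $\iota>0$ there is a $K$ for which it is NP-hard to distinguish *yes-instances*, where all edges can be satisfied, from *no-instances*, where at most $\iota B$ can [3, 15]. We take $\iota=\delta^2/8$. By taking disjoint copies, we may assume that $B$ exceeds any given constant.

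Introduce variables $X_{ei}\ge0$ for each edge $e$ and left label $i$. Edge $e$ then gives weight $X_{ei}$ to label $i$ at its left end, and weight $\sum_{i\in\pi_e^{-1}(i')}X_{ei}$ to label $i'$ at its right end. Impose two kinds of linear equations:

- $\sum_iX_{ei}=1$ for each edge $e$;
- edges sharing a vertex give the same weight to each of its labels.

A yes-instance has a 0/1 solution. No-instances are handled by the usual random decoding.

**Lemma 6.** *In a no-instance, if $X\ge0$ satisfies every equation to within $\iota$, then $\|X\|_2^2\le\delta^2B$. In particular, at least half of the edges are* flat*, meaning that $\max_iX_{ei}\le2\delta$. The lower bounds on $\sum_iX_{ei}$ are not needed.*

*Proof.* Label the vertices independently, each using the weights of one incident edge divided by $1+\iota$. Assign any leftover probability arbitrarily. Edge $e$ is satisfied with probability at least
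$$\tfrac14\sum_i(X_{ei}-\iota)_+^2\ge\tfrac14\Big(\sum_iX_{ei}^2-4\iota\Big).$$
These probabilities sum to at most $\iota B$, so $\|X\|_2^2\le8\iota B$. Markov's inequality gives the claim about flat edges. ∎

All our reductions share a base game with a single nominal matrix. The leader has a *heavy* action $0$ and $B$ copies of every pair $(e,i)$. Let $X_{ei}$ be $2B$ times the total probability of the copies of $(e,i)$. Any affine function of $X$ can then serve as a payoff column.

For each equation $E(X)=0$ and each sign, the follower has an *alarm* action. It pays the leader $0$ and has nominal payoff $\Lambda(\pm2E(X)/\iota-1)$. Here $\Lambda$ is a sufficiently large polynomial, exceeding the nominal payoffs of all non-alarm actions. We use the following facts.

- If an equation is violated by more than $\iota$, all nominal best responses are alarms, so $g(x)=0$.
- Otherwise we call $x$ *valid*. A valid $x$ has $x_0\ge(1-\iota)/2\ge1/3$.
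- Alarms can only lower $h$, so upper bounds on $g$ may ignore them.
- In a yes-instance, let $x^\circ$ put mass $1/2$ on the heavy action and spread the rest evenly over the $B^2$ copies selected by a 0/1 solution. At $x^\circ$, every alarm has nominal payoff $-\Lambda$.

### 5.1 The factor $1/t$ is optimal

**Theorem 4.** *Fix $p$, $t>1$ and $c>1/t$. There is $\varepsilon>0$ such that it is NP-hard to distinguish $\mathrm{OPT}_\theta\ge V$ from $\mathrm{OPT}_{(1-\varepsilon)\theta}\le cV$. This holds with $k=1$ and $V\ge1/\mathrm{poly}(n)$, both for $E^f=\mathbb R^{n\times m}$ and for $E^f=[0,1]^{n\times m}$. In particular, no order $t>1$ admits an additive FPTAS unless P = NP.*

*Proof.* Let $w=1/(2B)$. Add $B$ *safe* actions, with nominal payoff $0$ and leader payoff $w$. For each edge $e$ and $0\le i\le K$, add a *test* action with
$$\text{nominal payoff }-\sum_{i'\le i}X_{ei'},\qquad\text{leader payoff }\;w\sum_{i'>i}X_{ei'}.$$
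All entries of the leader's matrix lie in $[0,1]$. Let $D=1/2$ if $p=\infty$, and $D=2$ otherwise. We bound the optimum at radius $D\alpha$ for every $\alpha\in[3\delta,1]$.

Consider a yes-instance. At $x^\circ$, every action that pays the leader less than $w$ has nominal payoff at most $-1$. Apply (2) with $y$ uniform on the safe actions. Each such action has
$$r_a(x^\circ)\ge\frac1{\|x^\circ\|_q\,\|(y,1)\|_q}\ge(1-\delta)D.$$
Indeed, the denominator equals $2$ for $p=\infty$. For $p<\infty$ it is at most $\frac12(1+B^{-2/p})(1+B^{-1/p})$, and $B$ is large. Taking $\lambda=w/((1-\delta)D)^t$ in (1) gives
$$\mathrm{OPT}_{D\alpha}\ge w\Big(1-\frac{\alpha^t}{(1-\delta)^t}\Big).\tag{8}$$

Consider a no-instance and a valid $x$. On a flat edge, the prefix sums rise from $0$ to at least $1-\iota$ in steps of at most $2\delta$. Some prefix sum therefore lies in $[\alpha-3\delta,\alpha-\delta]$. We perturb the nominal matrix in favor of the corresponding test.

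- If $p<\infty$, raise its entry in the heavy row by $2\alpha$. Its payoff rises by at least $\alpha(1-\iota)>\alpha-\delta$.
- If $p=\infty$, raise its column by $\alpha/2$ and lower all other columns by $\alpha/2$.

Either perturbation has norm $D\alpha$. It makes the test strictly better than every other non-alarm action, since these have nonpositive nominal payoffs. Hence
$$\mathrm{OPT}_{D\alpha}\le w(1-\alpha+4\delta).\tag{9}$$

As $\alpha\uparrow1$, the ratio $(1-\alpha)/(1-\alpha^t)$ tends to $1/t$. Fix $\alpha<1$ for which it is below $c$, and let $\theta=D\alpha$. For sufficiently small $\varepsilon$ and $\delta$, the bounds (8) at $\alpha$ and (9) at $(1-\varepsilon)\alpha$ give the required gap.

For the box, scale the follower's payoffs and $\theta$ by a common small factor, and add $1/2$ to all of the follower's entries. The perturbations used in (9) then stay in the box. Restricting the ambiguity set preserves (8). ∎

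### 5.2 Limits of the additive schemes

**Theorem 5.** *For every $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le\varepsilon$ in each of the following settings.*

*(a) Wasserstein ambiguity with $k=1$, $p=2$, any fixed $t$, and $E^f=[0,1]^{n\times m}$.*

*(b) Moment ambiguity with any $\gamma$, $P=I$, and $Q$ diagonal.*

*(c) Moment ambiguity with any $\gamma$, $P=I$, and $Q$ of condition number bounded in terms of $\varepsilon$ alone.*

*Proof.* Add to the base game a *good* action for every pair $(e,i)$, with nominal payoff $X_{ei}$ and leader payoff $1$. A *bad* action has nominal payoff $0$ and leader payoff $0$. In each part, $\delta$ is sufficiently small in terms of $\varepsilon$.

(a) Add one bad action, and delete the alarms that enforce $\sum_iX_{ei}\ge1$. Lemma 6 and the bound $x_0\ge1/3$ are unaffected, and every entry of the heavy row is now nonpositive. Scale the follower's matrix by a small factor, then add $1$ to the heavy row and $1/2$ to the other rows. Best responses are unchanged, but the box now forbids raising the bad action in the heavy row. We measure distances in the original units and take $\theta=4\delta\sqrt B$.

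In a yes-instance, suppose a perturbation $M$ makes the bad action optimal at $x^\circ$. Compare this action with the average of the $B$ selected good actions. The non-heavy part of $x^\circ$ has Euclidean norm $1/(2B)$, so
$$1\le\|M\|_2\Big(\frac1{2B}+\frac1{\sqrt B}\Big).$$
Thus the bad action is at distance at least $\sqrt B/2$. So are the alarms, as $\Lambda$ is large. By (1), $\mathrm{OPT}\ge1-(8\delta)^t$.

In a no-instance with valid $x$, lower the heavy-row entry of each good action by slightly more than $3X_{ei}$. By Lemma 6 this perturbation has norm less than $\theta$, and it leaves the leader with $0$.

In (b) and (c), the noise in the follower's payoff vector is $\|x\|_2\,\xi$, where the law of $\xi$ ranges over $\Xi$. Its second moment is at most $Q$. For valid $x$, every mean-zero noise with covariance at most $Q/9$ is available. At $x^\circ$, Markov's inequality shows that alarms are played with total probability at most $\delta$, since $\Lambda$ is large.

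(b) Add one bad action. Give it and the alarms variance $\delta$, and give the good actions variance $\delta B$.

In a yes-instance, the average selected good action leads the bad action by $1$. The noise in this difference has second moment at most $2\delta$, so $\mathrm{OPT}\ge1-3\delta$.

In a no-instance with valid $x$, choose $X'>X$ entrywise with $4\|X'\|_2^2\le5\delta^2B$, and let $\eta=45\delta$. Give the good actions noise $-2X'$ with probability $1-\eta$, and $2X'(1-\eta)/\eta$ otherwise. This noise has mean zero and covariance at most $(5\delta^2B/\eta)I=(\delta B/9)I$ on the good actions. Hence $\mathrm{OPT}\le45\delta$.

(c) Add one bad action per edge, and group it with the $K$ good actions of that edge. Let $Q$ be block diagonal, with block $(\mathbf 1\mathbf 1^\top+\delta^2I)/(\delta B)$ on each group and variance $1/(\delta B)$ on each alarm. Its condition number is at most $(K+2)/\delta^2$.

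In a yes-instance, each bad action catches up with the selected good action of its group with probability at most $2\delta/B$. Hence $\mathrm{OPT}\ge1-3\delta$.

In a no-instance with valid $x$, pick a uniformly random flat edge. Add $3$ to every action in its group and a further $3\delta$ to its bad action. Then subtract the mean of this noise, whose entries lie in $[0,8/B]$. The covariance is at most $36\delta Q\preceq Q/9$. For $B>8/\delta$, the chosen bad action beats every good action, so $\mathrm{OPT}=0$. ∎

**Proposition 1.** *Unless P = NP, moment ambiguity admits no additive FPTAS, even when $\Sigma$ is a multiple of the identity.*

*Proof.* Let $\Sigma=\eta I$ with $\eta=\delta^2/(BK)$. Add to the base game one action with nominal payoff $0$ and leader payoff $1$. For each $(e,i)$, add an action with nominal payoff $-X_{ei}$ and leader payoff $1-X_{ei}/(2B)$.

In a yes-instance, each of the $B$ selected actions is played at $x^\circ$ with probability at most $2\eta$, and costs the leader $1/(2B)$. For large $\Lambda$, the alarms cost at most $\eta$ in total. Thus $\mathrm{OPT}\ge1-2\eta$.

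In a no-instance with valid $x$, consider every action $(e,i)$ with $e$ flat. Perturb this action alone by $3\delta$ or by $-3\delta$, each with probability $\eta/(162\delta^2)$. With the remaining probability, add no noise. The mean is zero and the covariance is at most $\eta I/9$.

A positive perturbation makes $(e,i)$ the unique best non-alarm action, and the flat edges carry total weight at least $B/4$. The leader therefore loses at least $\eta/(1296\delta^2)$, which exceeds $4\eta$ for small $\delta$. The gap between the two cases is inverse polynomial. ∎

## 6 Conclusion

With a fixed number of nominal types and $p\le t$ or $p=\infty$, the computational price of Wasserstein robustness is exactly the order $t$ of the distance. A modeler who chooses order one keeps a fully polynomial scheme, which for the sup-norm extends to large security games. At any fixed additive accuracy, every order is tractable at every radius, as are the mean-covariance sets of Section 4.

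Three questions remain. For $t<p<\infty$, our bounds place the threshold between $1/p$ and $1/t$ without determining it. We do not know whether Lemma 3 can be derandomized in polynomial time. Finally, our results for moments concern approximation, and do not provide the exact mixed-integer conic formulation asked about in [1].
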